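# Per-Antenna Power Constraints Have Bounded Cost for Uniform Linear Arrays in Line-of-Sight and Random-Phase Multipath Broadcast Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*— Dividing a sum power budget equally among $n$ transmit amplifiers can cost a Gaussian broadcast channel a factor $n$ in power. This paper shows that the cost is bounded by an absolute constant in two standard propagation models for a uniform linear array. Users have one antenna each and channel knowledge is perfect. In far-field line of sight, equal per-antenna budgets with total $16P$ achieve the entire capacity region of the sum power budget $P$, for all numbers of antennas and users, all directions and gains, and every SNR. In multipath fading with independent uniform path phases, the two ergodic capacity regions at equal total power differ by less than 5.05 bits per user. The factor 16 is not claimed to be optimal, but it cannot be reduced below $4/\pi$. For square planar arrays in line of sight no constant exists, and a factor of order $\sqrt n$ can be necessary. The proofs combine minimax uplink-downlink duality with a new pointwise inequality for exponential sums with real frequencies.**

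## I. Introduction

Consider a transmitter with $n$ antennas that sends independent messages to $K$ single-antenna users:

$$Y_k=h_k^*X+Z_k,\qquad k=1,\dots,K. \tag{1}$$

The noises are standard complex Gaussian, and $H=[h_1,\dots,h_K]$ is known at all terminals. Write $\mathcal C_{\rm sum}(P)$ for the capacity region under the average power constraint $\mathbf E\|X\|^2\le P$, and $\mathcal C(P_1,\dots,P_n)$ for the region under the constraints $\mathbf E|X_t|^2\le P_t$. Put $\mathcal C_{\rm eq}(P)=\mathcal C(P/n,\dots,P/n)$. Then

$$\mathcal C_{\rm eq}(P)\subseteq\mathcal C_{\rm sum}(P)\subseteq\mathcal C_{\rm eq}(nP).$$

A user who hears only one antenna shows that the factor $n$ is needed in general.

Dirty-paper coding achieves all of these regions [4]. The sum power region is that of a dual multiple-access channel [5], [6]. Lan and Yu [1] argued that separate amplifiers make per-antenna constraints the appropriate model, and found that the dual channel then has a worst-case diagonal noise. Their duality was developed further in [2], [3], [7] and underlies numerical methods such as [8]. Single-user solutions appear in [9], [10]. These results determine the capacity of a given channel. They do not say whether the sum power model, on which much of multiuser theory rests, can be arbitrarily optimistic for a physical array.

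We study this question for the uniform linear array, whose response to a plane wave is

$$a(\theta)=(1,e^{i\theta},\dots,e^{i(n-1)\theta})^T,\qquad\theta\in\mathbb R.$$

The channel is called *line-of-sight* if $h_k=g_ka(\theta_k)$, with arbitrary $g_k\in\mathbb C$ and $\theta_k\in\mathbb R$. A single such user loads all antennas equally. Separating closely spaced users, however, pushes power toward the ends of the array, and users may cluster on many angular scales at once.

The relevant quantity is the diagonal of the projector onto the span of $r$ steering vectors. Its continuous counterpart has been studied in approximation theory and sparse Fourier sampling [11]–[15]. For an exponential sum $f$ with $r$ real frequencies, the best earlier estimate known to us is

$$|f(x)|^2\le C\min\Big\{\frac{r}{\min(x,1-x)},\,r^2\Big\}\int_0^1|f|^2,\qquad 0<x<1. \tag{2}$$

This envelope has integral of order $r\log r$. It allows all the power to sit on a vanishing fraction of the array, and so gives no bound on the loss that is uniform in the number of users.

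This paper has three main results. First, every line-of-sight channel satisfies $\mathcal C_{\rm sum}(P)\subseteq\mathcal C_{\rm eq}(16P)$. The proof replaces the envelope in (2) by the integrable one $\frac94r/\sqrt{x(1-x)}$. Second, the ergodic loss is at most $\log_2 33$ bits per user in multipath fading with independent uniform phases. This model includes independent Rayleigh users with arbitrary Toeplitz covariances. Third, the best line-of-sight factor is at least $4/\pi$ for linear arrays and is unbounded for planar arrays.

Logarithms are natural unless a base is shown.

## II. The Cost of Per-Antenna Constraints via Duality

We first recall the duality. For weights $\mu_1\ge\dots\ge\mu_K\ge\mu_{K+1}=0$, uplink powers $x_k\ge0$, and $Q=\operatorname{diag}(q_1,\dots,q_n)\succ0$, define

$$D_k(x,Q)=\det\Big(I+Q^{-1}\sum_{l\le k}x_lh_lh_l^*\Big),\qquad F(x,Q)=\sum_{k=1}^K(\mu_k-\mu_{k+1})\log D_k(x,Q).$$

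For positive budgets,

$$\max_{R\in\mathcal C(P_1,\dots,P_n)}\sum_k\mu_kR_k=\inf_Q\ \max\Big\{F(x,Q):\sum_kx_k\le\sum_tq_tP_t\Big\}, \tag{3}$$

$$\max_{R\in\mathcal C_{\rm sum}(P)}\sum_k\mu_kR_k=\max\Big\{F(x,I):\sum_kx_k\le P\Big\}. \tag{4}$$

Formula (3) is the duality of [1], proved for weighted rates in [2], [3]. Formula (4) is from [4]–[6]. The regions are closed and convex, and remain achievable when rates are decreased. An inclusion between them can therefore be checked on weighted sums, after relabeling the users to order the weights.

*Theorem 1:* For every line-of-sight channel from a uniform linear array and every $P>0$,

$$\mathcal C_{\rm sum}(P)\subseteq\mathcal C(b_1P,\dots,b_nP)$$

for each of the two channel-independent profiles

$$b_t=\frac{16}{n}\qquad\text{and}\qquad b_t=\frac{9}{4\sqrt{t(n+1-t)}}. \tag{5}$$

In particular, $\mathcal C_{\rm eq}(P)\subseteq\mathcal C_{\rm sum}(P)\subseteq\mathcal C_{\rm eq}(16P)$.

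The second profile has total less than $9\pi/4<7.07$, by convexity and comparison with an integral. The proof rests on the following estimate, which is established in Section III.

*Theorem 2:* Let $1\le r\le n$, and let $\theta_1,\dots,\theta_r$ be real and distinct modulo $2\pi$. Let $\Pi$ be the orthogonal projector onto the span of $a(\theta_1),\dots,a(\theta_r)$, and put $\tau_t=\Pi_{tt}$. Then

$$\tau_t\le\frac{9r}{4\sqrt{t(n+1-t)}},\qquad t=1,\dots,n, \tag{6}$$

$$\sum_{t=1}^n\tau_t\log\frac{n\tau_t}{r}\le r\log16. \tag{7}$$

*Proof of Theorem 1:* Fix either profile. The function $F$ is unchanged when $x$ and $Q$ are scaled together, so in (3) we may normalize

$$\sum_tb_tq_t=1. \tag{8}$$

The constraint on $x$ is then the same as in (4). It suffices to prove $D_k(x,Q)\ge D_k(x,I)$.

Write $q_J=\prod_{t\in J}q_t$ and $x_S=\prod_{l\in S}x_l$. Let $A=[a(\theta_1),\dots,a(\theta_r)]$ have full column rank, and let $A_J$ consist of the rows indexed by $J$. The Cauchy–Binet formula shows that

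$$p_J=\frac{|\det A_J|^2}{\det(A^*A)},\qquad |J|=r,$$

is a probability distribution. Differentiating $\det(A^*QA)=\sum_Jq_J|\det A_J|^2$ at $Q=I$ gives $\sum_{J\ni t}p_J=\tau_t$. We claim that (8) implies

$$\sum_Jp_J\log q_J=\sum_t\tau_t\log q_t\le0. \tag{9}$$

Note that $\sum_t\tau_t=r$. For the first profile, $\sum_tq_t=n/16$, so Jensen's inequality gives

$$\sum_t\tau_t\log\frac{q_t}{\tau_t}\le r\log\frac{n}{16r}.$$

Together with (7), this is (9). For the second profile, (6) gives

$$\sum_t\tau_t\log q_t\le r\log\sum_t\frac{\tau_t}{r}q_t\le r\log\sum_tb_tq_t=0.$$

Now expand the dual determinant in minors:

$$D_k(x,Q)=\sum_{S\subseteq\{1,\dots,k\}}\ \sum_{|J|=|S|}\frac{x_S}{q_J}\,|\det H_{J,S}|^2. \tag{10}$$

The empty set contributes 1. If the columns indexed by $S$ are dependent, the inner sum vanishes. Otherwise the squared minors are proportional to the distribution $p_J$ for those directions. By (9),

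$$\sum_J\frac{p_J}{q_J}\ge\exp\Big(-\sum_Jp_J\log q_J\Big)\ge1.$$

Thus each inner sum in (10) is at least its value at $Q=I$. □

## III. Distribution of Power Across the Array

This section proves Theorem 2. We construct a spatial filter that nulls all $r$ directions, and bound $\tau_t$ by one minus the energy in its first $t$ taps. Since the nulls lie on the unit circle, the filter can be chosen without zeros in the open disc. The key step, Lemma 2, is a square-root growth law for such functions.

*Lemma 1:* For each integer $N>r$ there is a polynomial $m(z)=\sum_{s=0}^{N-1}m_sz^s$ that vanishes at $e^{-i\theta_1},\dots,e^{-i\theta_r}$, satisfies $0<|m(z)|\le1$ for $|z|<1$, and has

$$\sum_s|m_s|^2=1-\frac rN,\qquad\sum_ss|m_s|^2\le\frac r2. \tag{11}$$

*Proof:* Inner products are taken with normalized arc length on the unit circle. Put $p(z)=\prod_k(z-e^{-i\theta_k})$. Let $\phi_0,\dots,\phi_{N-r-1}$ be the orthonormal polynomials for the weight $|p|^2$, with $\deg\phi_j=j$.

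The products $p\phi_j$ are orthonormal polynomials of degree less than $N$. On that space, evaluation at a point of the circle has squared norm $N$. Bessel's inequality therefore gives

$$w:=\frac1N\sum_j|p\phi_j|^2\le1\quad\text{on the circle}.$$

By the Fejér–Riesz theorem [16], $w=|m|^2$ for a polynomial $m$ of degree less than $N$ with no zeros in the open disc. It vanishes at the zeros of $p$, is bounded by 1 in the disc, and has squared norm $(N-r)/N$.

For the last bound, put $\phi_j^\#(z)=z^j\overline{\phi_j(1/\bar z)}$ and $e_j=p\phi_j^\#$. The polynomial $\phi_j^\#$ is orthogonal to $z,\dots,z^j$ for the weight $|p|^2$, and hence to $z(\phi_j^\#)'$. Also $\operatorname{Re}(zp'/p)=r/2$ almost everywhere on the circle. The coefficients $e_{j,s}$ of $e_j$ thus satisfy

$$\sum_ss|e_{j,s}|^2=\operatorname{Re}\langle ze_j',e_j\rangle=\operatorname{Re}\langle zp'\phi_j^\#,p\phi_j^\#\rangle=\frac r2. \tag{12}$$

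We transfer this to $m$ by the classical minimum-delay argument [17]. The rational functions $e_j/m$ have no poles in the open disc, and $N^{-1}\sum_j|e_j/m|^2=1$ almost everywhere on the circle. They therefore have no poles on the circle either. By subharmonicity, $N^{-1}\sum_j|e_j|^2\le|m|^2$ in the disc. Averaging over $|z|^2=\rho$ gives

$$\frac1N\sum_{j,s}|e_{j,s}|^2\rho^s\le\sum_s|m_s|^2\rho^s,\qquad0\le\rho\le1,$$

with equality at $\rho=1$. Comparing derivatives there and using (12), we obtain $\sum_ss|m_s|^2\le(1-r/N)r/2$. □

*Lemma 2:* Let $m(z)=\sum_sm_sz^s$ be analytic with $0<|m|\le1$ in the open unit disc, and put

$$f(y)=1-\sum_s|m_s|^2e^{-2sy}.$$

Then $f(y)/\sqrt y$ is nonincreasing on $(0,\infty)$.

*Proof:* We may assume that $m$ is not constant. Since $\log m$ has a single-valued branch in the disc,

$$G(\zeta)=-\log m(e^{i\zeta})=V+iW,\qquad\zeta=\xi+iy,$$

is a $2\pi$-periodic holomorphic map from the upper half-plane to the right half-plane. The Schwarz–Pick inequality states that

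$$\frac{|G(\zeta)-G(\zeta')|^2}{V(\zeta)V(\zeta')}\le\frac{|\zeta-\zeta'|^2}{\operatorname{Im}\zeta\,\operatorname{Im}\zeta'}. \tag{13}$$

Fix a height $y>0$ and a level $v>0$. All integrals in $\xi$ are over one period at this height. The infinitesimal form of (13) gives $yV_y\le V$, so

$$y\int_{V\le v}V_y\,d\xi\le\int_{V\le v}V\,d\xi. \tag{14}$$

The same quantity has a second bound:

$$y\int_{V\le v}V_y\,d\xi\le v\,\big|\{\xi:V>v\}\big|. \tag{15}$$

To prove it, observe that the mean of $V$ is $-\log|m(0)|$ at every height, so $\int V_y\,d\xi=0$. If $\{V>v\}$ is empty or is the whole circle, the left side of (15) vanishes. Otherwise this set is a union of disjoint arcs $(\alpha,\beta)$, with $V=v$ at their endpoints. The Cauchy–Riemann equation $V_y=-W_\xi$ gives

$$\int_{V\le v}V_y\,d\xi=-\int_{V>v}V_y\,d\xi=\sum_{(\alpha,\beta)}\big[W(\beta+iy)-W(\alpha+iy)\big].$$

By (13), each summand is at most $v(\beta-\alpha)/y$. This proves (15).

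Adding (14) and (15) yields

$$2y\int_{V\le v}V_y\,d\xi\le\int\min(V,v)\,d\xi.$$

Multiply by $4e^{-2v}$ and integrate over $v>0$ to get

$$2y\int2e^{-2V}V_y\,d\xi\le\int(1-e^{-2V})\,d\xi.$$

By Parseval's identity, $2\pi f(y)=\int(1-e^{-2V})\,d\xi$. The last display therefore reads $2yf'(y)\le f(y)$, which is the assertion. □

*Lemma 3:* For each $1\le N\le n$ there is a nonnegative nonincreasing sequence $(u_t)_{t\ge1}$ such that $\tau_t\le u_t$ for $t\le n+1-N$, and

$$u_j\le\frac1j\sum_{t=1}^ju_t\le\min\Big\{\frac rN+\frac r{2j},\ \frac{9r}{4\sqrt{jN}}\Big\},\qquad1\le j\le N. \tag{16}$$

*Proof:* If $N\le r$, take $u_t=1$. Otherwise take $m$ from Lemma 1 and set

$$u_t=1-\sum_{s<t}|m_s|^2=\frac rN+\sum_{s\ge t}|m_s|^2.$$

Identify a vector $c$ with the polynomial $c(z)=\sum_tc_tz^{t-1}$, so that $a(\theta)^*c=c(e^{-i\theta})$. Multiplication by $m$ is a contraction $M:\mathbb C^{n+1-N}\to\mathbb C^n$ whose range is orthogonal to every $a(\theta_k)$. Hence $MM^*\preceq I-\Pi$. For $t\le n+1-N$ we have $(MM^*)_{tt}=\sum_{s<t}|m_s|^2$, and therefore $\tau_t\le u_t$.

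Denote the average in (16) by $\bar u_j$. By (11), $\sum_{t\ge1}(u_t-r/N)\le r/2$, which gives the first bound. When $5N/8<j\le N$, it implies the second, because

$$\sqrt{j/N}+\tfrac12\sqrt{N/j}<\tfrac94.$$

Suppose now that $j\le5N/8$. By (11), the function of Lemma 2 satisfies $f(y)\le r/N+ry$, and so $f(1/N)\le2r/N$. Lemma 2 gives

$$f(y)\le2r\sqrt{y/N}\qquad\text{for }y\ge1/N.$$

On the other hand, put $\rho=e^{-2y}$. Both $u_t$ and $\rho^{t-1}$ are nonincreasing, so Chebyshev's sum inequality gives

$$f(y)=(1-\rho)\sum_{t\ge1}u_t\rho^{t-1}\ge(1-\rho^j)\,\bar u_j.$$

Choosing $y=5/(8j)\ge1/N$, we conclude that

$$\bar u_j\le\frac{2\sqrt{5/8}}{1-e^{-5/4}}\,\frac r{\sqrt{jN}}<2.22\,\frac r{\sqrt{jN}}.\qquad\square$$

*Proof of Theorem 2:* Reversing and conjugating $a(\theta)$ multiplies it by a scalar. Hence $\tau_t=\tau_{n+1-t}$. For $t\le(n+1)/2$, apply Lemma 3 with $N=n+1-t$ and $j=t$. The second bound in (16) is (6). The first gives

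$$\frac{n\tau_t}r\le\frac n{n+1-t}+\frac n{2t}\le6\qquad\text{for }\frac n8<t\le\frac{n+1}2. \tag{17}$$

For (7), put $T=\lceil n/8\rceil$ and use Lemma 3 with $N=n+1-T$. Then $N\ge T$ and $N\ge7n/8$. The function $\Phi(w)=w\max\{\log(w/6),0\}$ is convex and nondecreasing. By symmetry and (17),

$$\frac1r\sum_t\tau_t\log\frac{n\tau_t}r\le\log6+\frac2n\sum_{t=1}^T\Phi\Big(\frac{nu_t}r\Big). \tag{18}$$

Let $\kappa=(9/4)^2(8/7)=81/14$, and let $v_t$ be the average of $\frac12\sqrt{\kappa/\xi}$ over $(t-1)/n<\xi<t/n$. For $j\le T$, (16) gives

$$\sum_{t=1}^j\frac{nu_t}r\le\sqrt{\kappa nj}=\sum_{t=1}^jv_t.$$

Both sequences are nonincreasing, so the first is weakly majorized by the second. Sums of a convex nondecreasing function respect this order [18]. Applying Jensen's inequality on each interval as well, we find

$$\frac2n\sum_{t=1}^T\Phi\Big(\frac{nu_t}r\Big)\le2\int_0^\infty\Phi\Big(\frac12\sqrt{\frac\kappa\xi}\Big)d\xi=\kappa\int_6^\infty\frac{\log(w/6)}{w^2}\,dw=\frac{27}{28}.$$

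Since $6e^{27/28}<15.8$, (18) proves (7). □

Let $f$ be any exponential sum with $r$ real frequencies. Applying (6) to its samples at $t/n$ and letting $n\to\infty$ gives

$$|f(x)|^2\le\frac{9r}{4\sqrt{x(1-x)}}\int_0^1|f|^2,\qquad 0<x<1.$$

The envelope has integral $9\pi r/4$. Any valid envelope has integral at least the dimension $r$, so this order is optimal. No separation of the frequencies is needed.

## IV. Extensions

### A. Multipath fading

Suppose that each user receives finitely many plane waves:

$$h_k=\sum_lg_{kl}\,e^{i\psi_{kl}}a(\theta_{kl}). \tag{19}$$

The phases $\psi_{kl}$ are independent and uniform. They are independent of the gains and directions, which may have any joint law with $\mathbf E\log(1+\|H\|^2)<\infty$.

Every positive semidefinite Toeplitz matrix is a finite nonnegative combination of matrices $a(\theta)a(\theta)^*$, by Carathéodory's theorem. Thus (19) covers independent Rayleigh users with arbitrary Toeplitz covariances. It also covers their Rician versions with one direct path per user, since a common phase in $h_k$ does not affect capacity.

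Power constraints are imposed separately in every fading state. The ergodic regions $\bar{\mathcal C}_{\rm sum}(P)$ and $\bar{\mathcal C}_{\rm eq}(P)$ consist of the means of rate vectors chosen from the corresponding regions of each state.

*Theorem 3:* Under the model (19), if $R\in\bar{\mathcal C}_{\rm sum}(P)$, then the vector with entries $\max\{R_k-\log33,0\}$ belongs to $\bar{\mathcal C}_{\rm eq}(P)$.

*Proof:* It suffices to bound the difference of the optimal weighted rates by $(\sum_k\mu_k)\log33$ for positive weights. This gives $\bar{\mathcal C}_{\rm sum}\subseteq\bar{\mathcal C}_{\rm eq}+[0,\log33]^K$. Condition on the gains and directions throughout.

König's sharp Khintchine inequality [19] states that, for sufficiently small $p>0$ and $\sum_l|c_l|^2=1$,

$$\Big\|\sum_lc_le^{i\psi_l}\Big\|_p\ge\Big\|\frac{e^{i\psi_1}+e^{i\psi_2}}{\sqrt2}\Big\|_p.$$

Letting $p\downarrow0$ gives $\mathbf E\log|\sum_lc_le^{i\psi_l}|^2\ge-\log2$. We iterate this in the manner of Barvinok's determinant estimates [20]. If $d\not\equiv0$ is multilinear in the phase factors of $r$ users, then

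$$\mathbf E\log|d|^2\ge\log\mathbf E|d|^2-r\log2. \tag{20}$$

Indeed, expand $d=\sum_le^{i\psi_l}d_l$ in one user's phases, omitting zero terms, and put $\pi_l=\mathbf E|d_l|^2/\mathbf E|d|^2$. These weights sum to 1, and

$$\mathbf E\log|d|^2+\log2\ge\mathbf E\log\sum_l|d_l|^2\ge\sum_l\pi_l\,\mathbf E\log\frac{|d_l|^2}{\pi_l}.$$

Induction on $r$ proves (20).

Choose the fixed uplink powers $x_l^0=P\mu_l/(32\sum_j\mu_j)$, and normalize $Q$ by (8) with $b_t=16/n$. Then $2x^0$ is feasible in (3) for the budgets $P/n$. Fix $k$. For the pairs $(S,J)$ in (10), put $d_{J,S}=\det H_{J,S}$ and

$$w_{S,J}=\frac{x_S^0\,\mathbf E|d_{J,S}|^2}{\mathbf ED_k(x^0,I)}.$$

This is a probability distribution. Expand $d_{J,S}$ by choosing one path for each user in $S$. Distinct choices are orthogonal. Consequently the $J$-marginal of $w$ is a mixture of the line-of-sight distributions $p_J$ of Section II and the point mass at the empty set. By (9),

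$$\sum_{S,J}w_{S,J}\log q_J\le0$$

for every normalized $Q$. Apply Jensen's inequality to (10) with the weights $w$, omitting those that vanish:

$$\log D_k(2x^0,Q)\ge\log\mathbf ED_k(x^0,I)+\sum_{S,J}w_{S,J}\log\frac{2^{|S|}|d_{J,S}|^2}{\mathbf E|d_{J,S}|^2}.$$

The right side does not involve $Q$, so the bound holds even when the worst-case noise depends on $H$. By (20), its last term has nonnegative mean. Since $\log\mathbf ED_k\ge\mathbf E\log D_k$,

$$\mathbf E\inf_QF(2x^0,Q)\ge\mathbf EF(x^0,I). \tag{21}$$

Finally, let $x$ be any allocation with $\sum_lx_l\le P$, possibly depending on $H$. For $S\subseteq\{1,\dots,k\}$ we have $x_S\le x_S^0\prod_{l\le k}(1+x_l/x_l^0)$. By (10) and concavity,

$$F(x,I)-F(x^0,I)\le\sum_l\mu_l\log\Big(1+\frac{x_l}{x_l^0}\Big)\le\Big(\sum_l\mu_l\Big)\log33.$$

Combining this with (3), (4) and (21) completes the proof. □

### B. Lower bounds and planar arrays

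Let $\gamma(H)$ be the infimum of the numbers $c$ for which $\mathcal C_{\rm sum}(P)\subseteq\mathcal C_{\rm eq}(cP)$ for all $P>0$. A square planar array with $n=L^2$ antennas has steering vectors $(e^{i(u\theta+v\varphi)})_{0\le u,v<L}$.

*Theorem 4:* Over all line-of-sight channels from uniform linear arrays,

$$4/\pi\le\sup\gamma(H)\le16.$$

For every $L\ge3$, the $L\times L$ array has a line-of-sight channel with $4L-4$ users and $\gamma(H)\ge c_0L$, where $c_0>0$ is absolute.

*Proof:* Suppose that $H$ has full column rank and $\operatorname{tr}Q=n$, and put $B=H^*Q^{-1}H$. By (4), the sum capacity with sum power $P$ is at least $\log\det(H^*H)+K\log(P/K)$. By (3) and the arithmetic-geometric mean inequality, the sum capacity with budgets $cP/n$ is at most

$$\log\det B+K\log\frac{cP+\operatorname{tr}B^{-1}}K.$$

Letting $P\to\infty$ gives

$$\gamma(H)\ge\Delta^{-1/K},\qquad\Delta=\frac{\det(H^*Q^{-1}H)}{\det(H^*H)}. \tag{22}$$

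For fixed $Q$, the ratio $\Delta$ depends only on the column span of $H$, and it does so continuously.

*Linear arrays.* The upper bound is Theorem 1. For the lower bound, let $K$ distinct directions tend to zero. By divided differences, their span tends to the sampled polynomials of degree less than $K$.

Take $q_t$ proportional to $w(t/n)$, where $w$ is a positive continuous probability density on $[0,1]$. As $n\to\infty$, $\Delta$ tends to the ratio of the Gram determinants of these polynomials for the weights $1/w$ and $1$. By Szegő's theorem [16, Sec. 12.7], the $K$th root of this ratio tends, as $K\to\infty$, to

$$\exp\Big(-\int_0^1\omega\log w\Big),\qquad\omega(\xi)=\frac1{\pi\sqrt{\xi(1-\xi)}}.$$

Let $w$ run through normalized truncations of $\omega$. Since $\int\omega\log\omega=\log(4/\pi)$, the bound follows from (22).

*Planar arrays.* Let $E_\lambda$ be the space of functions on the grid that satisfy

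$$f(u+1,v)+f(u-1,v)+f(u,v+1)+f(u,v-1)=\lambda f(u,v)$$

at all interior points. The coefficient vectors of these equations are distinct monomial multiples of the polynomial

$$z_1z_2(z_1+z_1^{-1}+z_2+z_2^{-1}-\lambda). \tag{23}$$

They are independent, so $E_\lambda$ has dimension $K=4L-4$ and varies continuously with $\lambda$.

For $0<\lambda<4$, the polynomial (23) is irreducible: as a quadratic in $z_2$, it is primitive and its discriminant has simple zeros. The steering vectors with $2\cos\theta+2\cos\varphi=\lambda$ lie in $E_\lambda$. A vector orthogonal to all of them defines a polynomial with infinitely many zeros in common with (23). That polynomial is a multiple of (23), so the vector lies in $E_\lambda^\perp$. Hence $K$ of these steering vectors span $E_\lambda$. Letting $\lambda\uparrow4$, it suffices to estimate $\Delta$ for $E_4$.

Put $M=L-1$. A basis of $E_4$ consists of the four corner indicators and the four rotations of each function

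$$f_k(u,v)=\sin\frac{\pi ku}M\cdot\frac{\sinh(\alpha_k(M-v))}{\sinh(\alpha_kM)},\qquad1\le k<M.$$

Here $\sinh(\alpha_k/2)=\sin(\pi k/(2M))$, so $\alpha_k\ge k/M$. The boundary restrictions of the basis functions are orthogonal, with squared norms $1$ for the corners and $M/2$ for the others. The unweighted Gram determinant is at least the product of these squared norms.

Choose $q(u,v)=\eta/(1+d)^2$, where $d$ is the distance to the boundary and $\eta$ is determined by $\sum q=L^2$. At most $4L$ points have any given distance, so $\eta\ge L/7$. Since $d\le v$,

$$\frac2M\sum_{u,v}\frac{|f_k(u,v)|^2}{q(u,v)}\le\frac7L\sum_{v\ge0}(1+v)^2e^{-2kv/M}\le\frac CL\Big(\frac Mk\Big)^3$$

for an absolute constant $C$. Each corner has weighted squared norm at most $7/L$. Apply Hadamard's inequality to the weighted Gram determinant, and use $\prod_{k<M}(M/k)\le e^M$. This gives $\Delta\le(C'/L)^K$ with $C'$ absolute, and (22) finishes the proof. □

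### C. QR precoding

At high SNR, a simple variant of QR precoding [21], [1] comes within 4 bits per user of the sum power sum capacity, without solving the minimax problem.

Let $H$ be a line-of-sight channel of full column rank from a linear array. Let the columns of $U$ be an orthonormal basis of its span, so that row $t$ of $U$ has squared norm $\tau_t$. Put $\Lambda=\operatorname{diag}\big(\sqrt{P/(n\tau_t)}\big)$, and choose a unitary $W$ such that $H^*\Lambda UW$ is lower triangular. With independent unit-power streams, the precoder $\Lambda UW$ uses power exactly $P/n$ on every antenna.

Cauchy–Binet and Jensen's inequality, in the form known as the Ball–Barthe inequality [22], together with (7) give

$$\det(U^*\Lambda U)^2\ge\prod_t\Lambda_{tt}^{2\tau_t}\ge\Big(\frac P{16K}\Big)^K.$$

Dirty-paper coding on the triangular channel therefore achieves a sum rate of at least

$$\log\det(H^*H)+K\log\frac P{16K}.$$

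The sum capacity under the sum power constraint is $\log\det(H^*H)+K\log(P/K)+o(1)$ as $P\to\infty$.

## V. Conclusion

For a uniform linear array serving single-antenna users with perfect channel knowledge, the sum power model overstates capacity only by a bounded amount in the two propagation models considered here. Equal per-antenna constraints cost at most a factor 16 in power in line of sight, and less than 5.05 bits per user in random-phase multipath fading. Minimax duality reduces both statements to a bound on how unevenly steering vectors can load the array. That bound relies on one-dimensional spectral factorization, and the line-of-sight conclusion fails for planar arrays. The exact worst-case factor for linear arrays lies between $4/\pi$ and 16 and remains open.
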